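# From Noisy Data to Global Exponential Stability of Unknown Large-Scale Networks under the Model-Based Small-Gain Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite networks of unknown nonlinear subsystems. Each subsystem is described by a known dictionary, polynomial or more generally definable in an o-minimal structure, and supplies a *single noisy trajectory* satisfying a rank condition. We assume that each true subsystem has an input-to-state stability (ISS) Lyapunov function and a feedback somewhere in a known compact definable family, with prescribed linear gains that meet the small-gain condition. We then construct *decentralized switching controllers*, which measure their own states exactly during operation, that make the network exponentially ISS and hence globally asymptotically stable (GAS). This holds at *every noise level*, with the small-gain condition and decay rate of the model-based design. Only norm bounds on the couplings are needed. Our general overshoot bound grows doubly exponentially with the number of subsystems. In a weighted maximum norm, it becomes independent of that number when the data are sufficiently accurate or the coupling is sufficiently weak. An example shows that continuous static feedback cannot give this result, even for arbitrarily small noise.

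## 1 Introduction

Power grids, vehicle fleets and biochemical networks are usually too large to be controlled as single systems. Compositional design treats one subsystem at a time. An ISS Lyapunov function quantifies the response of a subsystem to its neighbors, and a small-gain condition converts these local estimates into network stability [2]. When models are unavailable, the local step must be carried out from data.

**Primary Challenge.** Zaker, Nejati and Lavaei [1, Theorems 3.2 and 4.1] do this for polynomial subsystems with known linear couplings. From one *exact* trajectory per subsystem, including derivatives, they compute quadratic ISS Lyapunov functions and polynomial feedbacks, and deduce GAS from a small-gain inequality.

For underactuated subsystems with superlinear terms, exactness matters, because a global certificate may depend on a cancellation that any parameter error destroys. In Section 6, arbitrarily small noise makes the data of a stabilizable planar system consistent with a model that no input can stabilize. Discarding such models does not suffice: the remaining ones have no common continuous static stabilizer. We ask whether networks with the certificates of [1] can nevertheless be stabilized from noisy data.

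**Background Research.** Following [3], the works [4–6] stabilize polynomial systems from noisy data by seeking one feedback for all consistent models. For networks, [7] allows matched non-polynomial terms with exact data. The closest noisy-data result is [8], which treats infinite polynomial networks with noisy recorded states, integral data, state-dependent input matrices and norm-bounded couplings. The controllers of [4–6, 8] are static and are fixed by the offline data. Under our data model, no method of that kind covers the example of Section 6.

Switching control searches among candidates during operation. Prerouted searches go back to [9, 10], and nonlinear schemes with finitely many candidates appear in [11, 12]. We borrow the prerouted search and the Lyapunov monitor of [10, 11]. In our setting, however, no countable list of candidate certificates need contain a valid one.

Ho, Le, Doyle and Yue [13] select consistent models with small total movement, using nested convex body chasing [14]. The work [15] applies this idea to linear networks. We also use it, but our sets of certificates are nonconvex, whereas the bounded-movement selections of [13–15] rely on convexity. The finite-length results of [16] allow nonconvex sets that move definably in time. Our sets instead shrink according to an arbitrary disturbance.

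**Original Contributions.** We prove three results.

1. Definable sets cut by increasing seminorm constraints can be chased with bounded total movement, if the constraints are relaxed by any fixed factor greater than one (Lemma 3.4).
2. If the true subsystems have certificates in known compact definable families, with gains satisfying the small-gain condition, then decentralized switching achieves exponential ISS at every noise level (Theorem 4.1). This covers every network certified by [1], given the gains and bounds on the size of its certificates (Corollary 4.2). No matching or triangular structure is assumed.
3. Under these hypotheses, one can in general neither use continuous static feedback nor stabilize all consistent models (Proposition 6.1).

## 2 Problem description

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms and $|\cdot|_\infty$ for the maximum norm. For a matrix $Z$ of full row rank, $Z^\ddagger$ is its right pseudoinverse. Cubes are closed and axis-parallel.

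*Definable* refers to a fixed o-minimal expansion of the real field. For polynomial systems, it may be read as *semialgebraic*. The structure of [17] also includes exponentials, logarithms, real powers and restricted analytic functions. We use the following facts [18, Chapters 3–6].

- **(O1)** First-order formulas preserve definability. Every definable family of nonempty sets has a definable selection.
- **(O2)** A definable set is a finite disjoint union of cells, on each of which a given definable map is continuous. Cells are connected, and so are their fibers over the first coordinates. Also, $\dim(\overline X\setminus X)<\dim X$ for nonempty definable $X$.
- **(O3)** A definable family of sets has finite VC dimension. Hence there is $c_0$ such that it cuts at most $N^{c_0}$ distinct subsets from any $N\ge2$ points.

### 2.2 Individual Subsystems

**Definition 2.1.** Subsystem $i\in\{1,\dots,M\}$ is
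$$
\Sigma_i:\quad \dot x_i=A_i\mathcal F_i(x_i)+B_i\mathcal G_i(x_i)u_i+d_i=\Theta_i^\star\varphi_i(x_i,u_i)+d_i. \tag{1}
$$
Here $x_i\in\mathbb R^{n_i}$, the matrix $\Theta_i^\star=[A_i\;\,B_i]$ is unknown, and $\varphi_i=[\mathcal F_i(x_i);\mathcal G_i(x_i)u_i]$. The dictionaries $\mathcal F_i,\mathcal G_i$ are known, definable and locally Lipschitz, with $\mathcal F_i(0)=0$. The adversarial input $d_i$ is not measured.

### 2.3 Interconnected Network

**Definition 2.2.** The network, with state $x=[x_1;\dots;x_M]$, is formed by setting
$$
d_i=\Delta_i(t,x)+\delta_i(t),\qquad \|\Delta_i(t,x)\|^2\le\sum_{j=1}^M g_{ij}\|x_j\|^2. \tag{2}
$$
The constants $g_{ij}\ge0$ are known. The unknown coupling $\Delta_i$ is measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. The unknown disturbance $\delta_i$ is measurable and locally bounded.

The model of [1] has monomial $\mathcal F_i$, $\mathcal G_i=I$, $\delta_i=0$ and $\Delta_i=D_iw_i$, where $w_i$ stacks the neighboring states.

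### 2.4 GAS Property and ISS Certificates

All controllers are initialized at time zero. The network is GAS if, for $\delta=0$, the norm $\|x(t)\|$ is bounded by a class-$\mathcal{KL}$ function of $(\|x(0)\|,t)$. Fix a rate $\lambda>0$, gains $\gamma_i>0$ and a constant $\chi\ge1$.

**Definition 2.3.** A *template* for $\Sigma_i$ consists of a nonempty compact definable set $\mathcal P_i\subset\mathbb R^{q_i}$ and continuous definable maps $V_i(p,x_i)$ and $K_i(p,x_i)$ on $\mathcal P_i\times\mathbb R^{n_i}$. In the variable $x_i$, the map $V_i$ is $C^1$ and $K_i$ is locally Lipschitz. For some $\ell_i>0$, we require
$$
\|x_i\|^2\le V_i(p,x_i)\le\chi^2\|x_i\|^2,\qquad
V_i(p',x_i)\le e^{2\ell_i|p'-p|_\infty}V_i(p,x_i). \tag{3}
$$
A point $p\in\mathcal P_i$ is a *certificate* for $\Theta$ if, for all $x_i$ and $d$,
$$
\gamma_i^2\|d\|^2\le V_i(p,x_i)\ \Longrightarrow\
\partial_{x_i}V_i(p,x_i)\big(\Theta\varphi_i(x_i,K_i(p,x_i))+d\big)\le-2\lambda V_i(p,x_i). \tag{4}
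$$
The set $\mathcal S_i$ of all such pairs $(\Theta,p)$ is definable by (O1).

The basic example is the *quadratic template*. It consists of $V_i=x_i^\top Px_i$ with $I\preceq P\preceq\chi^2I$, together with polynomial feedbacks of bounded degree and bounded coefficients. The vector $p$ lists $P$ and these coefficients, and $\ell_i=n_i/2$.

**Assumption 1.** Each $\Theta_i^\star$ has a certificate. The certificate itself is unknown.

**Assumption 2.** The matrix $\Gamma=\{\gamma_i^2g_{ij}\}$ has spectral radius less than one.

Under Assumption 2, fix $\vartheta\in(0,1)$ and weights $s_i>0$ with
$$
\gamma_i^2\sum_j g_{ij}s_j^2\le\vartheta^2s_i^2. \tag{5}
$$
For instance, take $\vartheta^2$ above the spectral radius and $[s_1^2;\dots;s_M^2]=(I-\Gamma/\vartheta^2)^{-1}\mathbf 1$. Set
$$
\|x\|_s:=\max_i\frac{\|x_i\|}{s_i},\qquad a:=\vartheta^{-1/8}>1,\qquad \Lambda:=a^2\chi.
$$

> **Problem 1.** Under Assumptions 1 and 2, use one noisy trajectory per subsystem to design causal controllers that render the network GAS. During operation, controller $i$ may use only the time and its own state and input.

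## 3 Data-driven construction of local controllers

We drop the subsystem index in this section and regard $\Theta$ as a point of $\mathbb R^r$.

An experiment provides matrices $Y$ and $Z=[\mathcal J;\mathcal U]$, partitioned as $\varphi$ is. Their columns may be samples of $\dot x$ and $\varphi$. As in [8], they may instead be increments of $x$ and integrals of $\varphi$, so derivatives are not needed.

**Assumption 3.** For a known $\varepsilon>0$,
$$
Y=\Theta^\star Z+E,\qquad \|E\|\le\varepsilon. \tag{6}
$$
Moreover, either $Z$ has full row rank, or $\mathcal G=I$ and $\mathcal J$ has full row rank.

The second alternative is the rank condition of [1]. The matrix $E$ collects all errors, including any coupling that was not subtracted from $Y$. The bound $\varepsilon$ may be arbitrarily large.

**Lemma 3.1.** The data determine a locally Lipschitz feedback $K^0$ and a constant $h\ge0$ such that $\|\Theta^\star\varphi(x,K^0(x))\|\le h\|x\|$ whenever $\|x\|\le1$.

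*Proof.* In the first case, take $K^0=0$ and use $\Theta^\star=(Y-E)Z^\ddagger$. In the second, take $K^0=\mathcal U\mathcal J^\ddagger\mathcal F$, as in [1, 3]. Then $\Theta^\star\varphi(x,K^0(x))=(Y-E)\mathcal J^\ddagger\mathcal F(x)$. In both cases, $\|Y-E\|\le\|Y\|+\varepsilon$, and $\|\mathcal F(x)\|/\|x\|$ is bounded on the punctured unit ball. ∎

We measure disagreement with data by *misfits*. A misfit is a function $\nu(\Theta)=|(1,\Theta)|_*$, where $|\cdot|_*$ is a seminorm on $\mathbb R^{r+1}$. The offline misfit is
$$
\nu_0(\Theta)=\|Y-\Theta Z\|/\varepsilon.
$$
The maximum of two misfits is a misfit.

**Lemma 3.2.**

(a) For a misfit $\nu$, $c>0$ and $\epsilon\in(0,1)$, there is an intersection $C$ of at most $(3/\epsilon)^{r+1}$ affine inequalities such that $\{\nu\le c\}\subset C\subset\{\nu\le c/(1-\epsilon)\}$.

(b) If a sequence of misfits $\nu_j$ is nondecreasing and pointwise bounded, then $\nu_{j+1}\le a\nu_j$ everywhere for all large $j$.

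*Proof.* (a) Factor out the kernel of the seminorm. By volume comparison, the dual unit ball has an $\epsilon$-net $\{f_b\}$, in the dual norm, with at most $(3/\epsilon)^{r+1}$ elements. Then
$$
(1-\epsilon)\nu(\Theta)\le\max_b f_b(1,\Theta)\le\nu(\Theta).
$$
Take $C=\{\Theta:\max_b f_b(1,\Theta)\le c\}$.

(b) By homogeneity and continuity, the underlying seminorms increase. Their limit is finite because the vectors $(1,\Theta)$ span $\mathbb R^{r+1}$. Modulo its kernel, the limit is a norm, and Dini's theorem gives uniform convergence on its unit sphere. Hence the limit is at most $a$ times the $j$-th seminorm for large $j$. ∎

Given finitely many cubes in $\mathbb R^q$, the *trace* of $C\subset\mathbb R^r$ is the set of those cubes $Q$ for which $\mathcal S\cap(C\times Q)\ne\emptyset$. We count traces using a standard active-constraint argument from real algebraic geometry [19, Chapter 13].

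**Lemma 3.3.** There is $c$, depending only on $\mathcal S$, such that polyhedra defined by $S\ge1$ inequalities have at most $N^{cS^{r+1}}$ distinct traces on any $N\ge2$ cubes.

*Proof.* For a cube $Q$ and an $r$-tuple $f$ of affine functions, let
$$
W(Q,f)=\{\Theta: f(\Theta)=0,\ (\Theta,p)\in\mathcal S\text{ for some }p\in Q\}.
$$
Decompose the total space of this definable family into cells, and select a point in each nonempty fiber of each cell. By (O1) and (O2), we obtain definable maps $\sigma_1,\dots,\sigma_w$ such that every connected component of $W(Q,f)$ contains some $\sigma_v(Q,f)$. We set these maps to zero on empty fibers.

Let $C=\{g_1\le0,\dots,g_S\le0\}$. We claim that $Q$ is in the trace of $C$ if and only if, for some $v$ and some $f\in\{0,g_1,\dots,g_S\}^r$, the condition
$$
\sigma_v(Q,f)\in W(Q,f)\quad\text{and}\quad g_b(\sigma_v(Q,f))\le0 \tag{7}
$$
holds for every $b$.

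Sufficiency is immediate. For necessity, choose $\Theta\in C\cap W(Q,0)$ at which as many $g_b$ as possible vanish. Their common zero set is defined by at most $r$ of them. Pad these with zeros to form $f$, and let $W'$ be the component of $W(Q,f)$ containing $\Theta$. By maximality, all the remaining $g_b$ are negative on $W'\cap C$. Thus $W'\cap C$ is nonempty, open and closed in $W'$. It follows that $W'\subset C$, which proves the claim.

There are $wS(S+1)^r$ conditions of the form (7). By (O3), each selects at most $N^{c_0}$ subsets of the cubes as $C$ varies, with $c_0$ independent of $S$. Together, these subsets determine the trace. ∎

The next lemma is our main tool. Its proof applies the hitting-set idea of Haussler and Welzl [20] on a hierarchy of scales.

**Lemma 3.4 (Bounded movement).** There is $L>0$, depending only on $\mathcal S$ and $a$, with the following property. Let $Q$ be a cube of side $\eta$, and let misfits $\nu_0\le\nu_1\le\cdots$ be revealed one at a time. As long as
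$$
\text{some }(\Theta,p)\in\mathcal S\text{ has }p\in Q\text{ and }\nu_j(\Theta)\le1, \tag{8}
$$
a deterministic causal rule selects $(\Theta_j,p_j)\in\mathcal S$ with $p_j\in Q$ such that
$$
\nu_j(\Theta_j)\le a,\qquad \sum_j|p_{j+1}-p_j|_\infty\le L\eta. \tag{9}
$$

*Proof.* Put $a_l=a^{l/(l+1)}$. The cube $Q$ has level $0$. Divide each cube of level $l-1$ into $2^{lq}$ congruent children of level $l$. A cube of level $l-1$ then has side $\eta2^{-l(l-1)/2}$.

Call a cube *$c$-alive* in round $j$ if it contains a certificate for some $\Theta$ with $\nu_j(\Theta)\le c$. Once lost, this property is never regained.

*The rule.* In round $j$, maintain a chain $Q=Q^0\supset\dots\supset Q^j$, where $Q^l$ has level $l$ and is $a_l$-alive. Output a pair witnessing that $Q^j$ is $a_j$-alive. In the next round, keep the longest initial segment that still meets these requirements. It contains $Q^0$ by (8). Extend it to the required length, one child at a time.

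Children of a parent of level $l-1$ are selected in phases. Put
$$
\epsilon_l=1-a_{l-1}/a_l=1-a^{-1/(l(l+1))},\qquad S_l=\lceil(3/\epsilon_l)^{r+1}\rceil.
$$
Let $\mathcal T$ be the family of traces, on the children, of polyhedra with $S_l$ inequalities. At the start of a phase, let $\mathcal A$ be the set of $a_{l-1}$-alive children. It is nonempty because the parent is $a_{l-1}$-alive.

Fix a nonempty $\mathcal H\subset\mathcal A$, with at most $m=\lfloor\log_2|\mathcal T|\rfloor+1$ elements, that meets every trace containing at least half of $\mathcal A$. Such a set exists: $m$ independent uniform draws miss a given such trace with probability at most $2^{-m}<1/|\mathcal T|$.

Whenever a child is needed, select an $a_l$-alive member of $\mathcal H$. If there is none, begin a new phase first.

*Number of selections.* When a phase ends in round $j$, Lemma 3.2(a) gives a polyhedron with $S_l$ inequalities between $\{\nu_j\le a_{l-1}\}$ and $\{\nu_j\le a_l\}$. Its trace contains all $a_{l-1}$-alive children and misses $\mathcal H$. Hence the next set $\mathcal A$, which is a subset of the current one, has less than half its size. There are therefore at most $lq+1$ phases.

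While the parent stays in the chain, a child is replaced only when it ceases to be $a_l$-alive. Each phase thus has at most $m$ selections. By Lemma 3.3, the parent sees at most
$$
b_l=(lq+1)(c\,lq\,S_l^{r+1}+1)
$$
selections. Since $1/\epsilon_l=O(l^2)$, the numbers $b_l$ grow polynomially. By induction, at most $b_1\cdots b_l$ selections of level $l$ are made in total.

*Movement.* If the retained segment ends at level $l-1$, then $p_j$ and $p_{j+1}$ both lie in $Q^{l-1}$. Charge this move to the selection of level $l$ made in round $j+1$. The total movement is at most $L\eta$, where
$$
L=\sum_{l\ge1}b_1\cdots b_l\,2^{-l(l-1)/2}.
$$
This series converges because $\log(b_1\cdots b_l)=O(l\log l)$. ∎

For $a\ge2$, we use the rule and constant obtained for $a=2$. From now on, let
$$
\eta:=\frac{\ln a}{\ell L}. \tag{10}
$$

We now define a *stage*. Its inputs are a starting time $t_0$, a radius $R>0$ and a cube $Q$ of side $\eta$. Put $\beta(t)=a^{-4}Re^{-\lambda t}/\gamma$ and $c_0=a^{-2}R$. An observed interval $I=[t',t'']$ has the misfit
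$$
\nu_I(\Theta)=\frac{\big\|x(t'')-x(t')-\Theta\int_I\varphi(x,u)\,dt\big\|}{\int_I\beta\,dt}.
$$
The stage starts from the offline misfit $\nu_0$. Round $j=0,1,\dots$ begins at time $t_j$ and has three steps.

1. If (8) fails, *give up*: apply $K(p^\circ,x)$, with a fixed $p^\circ\in\mathcal P$, for the rest of the stage. Otherwise select $(\Theta_j,p_j)$ by Lemma 3.4. For $j\ge1$, set
$$
c_j=a^{2^{-j}}e^{\ell|p_j-p_{j-1}|_\infty}c_{j-1}.
$$
2. Apply $u=K(p_j,x)$ until the first time $t_{j+1}$, if any, at which
$$
\psi_j(t):=e^{\lambda t}\sqrt{V(p_j,x(t))}
$$
reaches $a^{2^{-j-1}}c_j$.
3. Search the dyadic subintervals of $[t_j,t_{j+1}]$, from coarse to fine, for an interval $I$ with $\nu_I(\Theta_j)>a^2$. Set $\nu_{j+1}=\max\{\nu_j,\nu_I\}$.

**Theorem 3.5.** Suppose that a stage starts with $e^{\lambda t_0}\|x(t_0)\|\le R/\Lambda$.

(a) The search in Step 3 always succeeds. Only finitely many rounds occur in a bounded time interval on which $x$ and $d$ are bounded.

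(b) Suppose that $Q$ contains a certificate for $\Theta^\star$ and that the stage runs on $[t_0,t^*]$ with $\|d\|\le\beta$ almost everywhere. Then $e^{\lambda t}\|x(t)\|<R$ on $[t_0,t^*]$.

*Proof.* By (3), $\psi_0(t_0)\le c_0$. For $j\ge1$, (3) also gives
$$
\psi_j(t_j)\le e^{\ell|p_j-p_{j-1}|_\infty}\psi_{j-1}(t_j)=c_j.
$$
In particular, every round has positive duration.

(a) Suppose that the search fails. By Lebesgue differentiation, $\tilde d:=\dot x-\Theta_j\varphi(x,u)$ then satisfies
$$
\gamma\|\tilde d(t)\|\le\gamma a^2\beta(t)=c_0e^{-\lambda t}\le c_je^{-\lambda t}
$$
almost everywhere on $[t_j,t_{j+1}]$. Applying (4) to $(\Theta_j,p_j)$ and $\tilde d$ gives $\frac{d}{dt}\psi_j^2\le0$ at almost every time at which $\psi_j\ge c_j$. Hence $\psi_j\le c_j$ throughout the round, contradicting the definition of $t_{j+1}$.

Now suppose that infinitely many rounds occur in a bounded interval on which $x$ and $d$ are bounded. Since $\mathcal P$ is compact, $u$ and $\dot x$ are essentially bounded there, while $\beta$ is bounded away from zero. Thus $\sup_j\nu_j(\Theta)<\infty$ for each $\Theta$. For large $j$, Lemma 3.2(b) gives the contradiction
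$$
a^2<\nu_{j+1}(\Theta_j)\le a\nu_j(\Theta_j)\le a^2.
$$

(b) We have $\nu_0(\Theta^\star)\le1$ and $\nu_I(\Theta^\star)=\|\int_Id\|/\int_I\beta\le1$. Hence (8) holds in every round, and the stage does not give up. During round $j$, (3), (9) and (10) yield
$$
e^{\lambda t}\|x(t)\|\le\psi_j(t)\le a^{2^{-j-1}}c_j\le a^{1-2^{-j-1}}e^{\ell L\eta}c_0<a^2c_0=R.\qquad∎
$$

It remains to choose the cube. Nearby models may have distant certificates, so an arbitrary consistent model is a poor guide. The following choice avoids this difficulty.

**Lemma 3.6.** The data determine a cube $Q^\sharp$ of side $\eta$ that contains a certificate for $\Theta^\star$ under either of the following conditions:

(i) $Z$ has full row rank and $\varepsilon\|Z^\ddagger\|\le\varepsilon^*$;

(ii) $\vartheta\le\vartheta^*$.

Here $\vartheta^*>0$ depends only on $\mathcal S$ and the template. The threshold $\varepsilon^*>0$ depends also on $\Theta^\star$ and $\vartheta$.

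*Proof.* By (O1), there is a definable map $\mathsf p:\mathbb R^r\to\mathcal P$ that returns a certificate whenever one exists. Let $X_0=\mathbb R^r$, and let $X_{l+1}$ be the closure of the discontinuity set of $\mathsf p|_{X_l}$. By (O2), these discontinuities lie in the frontiers of finitely many cells of $X_l$. The closed sets $X_l$ therefore decrease strictly in dimension until they become empty.

Let $\mathcal C=\{\nu_0\le1\}$. Take the largest $l$ with $X_l\cap\mathcal C\ne\emptyset$, choose $\hat\Theta$ in this intersection, and center $Q^\sharp$ at $\mathsf p(\hat\Theta)$.

For (i), let $l^\star$ be the largest index with $\Theta^\star\in X_{l^\star}$. Then $\Theta^\star$ has a neighborhood disjoint from $X_{l^\star+1}$, and $\mathsf p|_{X_{l^\star}}$ is continuous at $\Theta^\star$. The set $\mathcal C$ contains $\Theta^\star$ and lies within distance $2\varepsilon\|Z^\ddagger\|$ of it. If this distance is small enough, then $l=l^\star$ and $|\mathsf p(\hat\Theta)-\mathsf p(\Theta^\star)|_\infty\le\eta/2$.

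For (ii), (10) gives $\eta\to\infty$ as $\vartheta\to0$. Hence $Q^\sharp\supset\mathcal P$ for small $\vartheta$. ∎

## 4 Compositional construction of the network controller

A stage with a wrong cube offers no guarantee, and the resulting transient disturbs the other subsystems. The subsystems must therefore use correct cubes together, without communicating. We achieve this by indexing the search by the size of the local state.

Cover each $\mathcal P_i$ by cubes $Q_{i,0},\dots,Q_{i,H-1}$ of side $\eta_i$, repeating cubes if necessary so that $H$ is common to all subsystems. For $k\in\mathbb Z$, define
$$
Q_i(k)=\begin{cases}Q_i^\sharp,&k\text{ odd},\\[2pt]
Q_{i,b}\ \text{ with }b=\lfloor k/(2H^{i-1})\rfloor\bmod H,&k\text{ even}.\end{cases} \tag{11}
$$
Choose $\tau_i>0$ with $\tau_ie^{(h_i+\lambda)\tau_i}\le\gamma_i/\Lambda$.

> **Algorithm 1** (controller of subsystem $i$)
>
> 1. Apply $K_i^0(x_i)$ until the first time $t\ge0$ at which either $\|x_i(t)\|\ge1$, or $t$ is an integer multiple of $\tau_i$ and $x_i(t)\ne0$.
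> 2. Let $k$ be the least integer with $e^{\lambda t}\|x_i(t)\|\le s_i\Lambda^{k-1}$.
> 3. Run a new stage with radius $s_i\Lambda^k$ and cube $Q_i(k)$, until $e^{\lambda t}\|x_i(t)\|=s_i\Lambda^k$.
> 4. Increase $k$ by one and return to Step 3.

Step 1 is skipped when $x_i(0)\ne0$. Every stage satisfies the starting condition of Theorem 3.5.

**Theorem 4.1.** Consider the network (1)–(2) under Assumptions 1–3, controlled by Algorithm 1. For every initial state and disturbance, the solution exists for all $t\ge0$, with finitely many switches on bounded intervals. It satisfies
$$
\|x(t)\|_s\le C\max\left\{e^{-\lambda t}\|x(0)\|_s,\ \sup_{0\le t'\le t}\max_i\frac{\gamma_ie^{-\lambda(t-t')}\|\delta_i(t')\|}{(\sqrt\vartheta-\vartheta)s_i}\right\}, \tag{12}
$$
with the following constants.

(a) For arbitrary noise bounds $\varepsilon_i$, one can take $C=\Lambda^{2H^M+1}$.

(b) If every subsystem satisfies (i) or (ii) of Lemma 3.6, one can take $C=\Lambda^3=\chi^3\vartheta^{-3/4}$.

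In particular, the network is exponentially ISS, and it is GAS with decay rate $\lambda$.

*Proof.* Call $k$ *good* if $Q_i(k)$ contains a certificate for $\Theta_i^\star$ for every $i$. By Assumption 1, each $i$ has a cube $Q_{i,b_i}$ containing one. By (11), every
$$
k\equiv2\sum_i b_iH^{i-1}\pmod{2H^M}
$$
is good. In case (b), every odd $k$ is good. Thus the good integers contain a residue class modulo $\Pi$, where $\Pi=2H^M$ in (a) and $\Pi=2$ in (b).

Construct the solution from switch to switch on its maximal interval $[0,t_{\max})$, and fix $t^*<t_{\max}$. Let $\omega>0$ be any number such that
$$
\|x(0)\|_s\le\omega,\qquad
\gamma_ie^{\lambda t}\|\delta_i(t)\|\le(\sqrt\vartheta-\vartheta)s_i\omega\quad\text{for all }i\text{ and }t\le t^*.
$$
Choose a good $k$ with $\omega\le\Lambda^{k-1}\le\Lambda^\Pi\omega$. We claim that
$$
e^{\lambda t}\|x(t)\|_s<\Lambda^k\quad\text{on }[0,t^*]. \tag{13}
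$$

Suppose not. Let $\bar t>0$ be the first time of equality, let subsystem $i$ attain it, and put $R=s_i\Lambda^k$. On $[0,\bar t]$, (2) and (5) give
$$
\gamma_ie^{\lambda t}\|d_i(t)\|\le\vartheta R+(\sqrt\vartheta-\vartheta)R=a^{-4}R. \tag{14}
$$

We first show that $e^{\lambda t}\|x_i(t)\|\le R/\Lambda$ at all times $t\le\bar t$ up to and including the end of Step 1. This holds at $t=0$. For such a time $t>0$, let $t'$ be the largest multiple of $\tau_i$ strictly below $t$. Then $x_i(t')=0$ and $\|x_i\|\le1$ on $[t',t]$. Lemma 3.1, (14) and Grönwall's inequality imply
$$
e^{\lambda t}\|x_i(t)\|\le\tau_ie^{(h_i+\lambda)\tau_i}R/\gamma_i\le R/\Lambda.
$$

Hence subsystem $i$ leaves Step 1 before $\bar t$, and its first stage has index at most $k$. By continuity, it enters stage $k$ before $\bar t$ and remains there until $\bar t$. Since $k$ is good and (14) holds, Theorem 3.5(b) gives $e^{\lambda\bar t}\|x_i(\bar t)\|<R$. This contradiction proves (13).

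It follows that $e^{\lambda t^*}\|x(t^*)\|_s\le\Lambda^{\Pi+1}\omega$. Taking the infimum over admissible $\omega$ proves (12) on $[0,t_{\max})$.

Finally, suppose that $t_{\max}<\infty$. By (12), $x$ and all $d_i$ are bounded on $[0,t_{\max})$. Each subsystem therefore enters finitely many stages, and each stage has finitely many rounds by Theorem 3.5(a). After the last switch, $x$ is a bounded solution of an ordinary differential equation. It reaches $t_{\max}$ and can be continued, a contradiction. ∎

We now compare our hypotheses with those of [1]. In its setting, the proof of [1, Theorem 3.2] produces $P_i\succ0$, a polynomial feedback $k_i$ and constants $\kappa_i,\pi_i>0$ such that, for all $x_i$ and $d$,
$$
2x_i^\top P_i\big(A_i\mathcal F_i(x_i)+B_ik_i(x_i)+d\big)\le-\kappa_ix_i^\top P_ix_i+\|d\|^2/\pi_i. \tag{15}
$$
With $\underline\alpha_i=\lambda_{\min}(P_i)$ and $\rho_i=\|D_i\|^2/\pi_i$, the hypothesis of [1, Theorem 4.1] is
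$$
\mu_j:=-\kappa_j+\sum_{i\ne j}\rho_i/\underline\alpha_j<0\quad\text{for all }j. \tag{16}
$$

**Corollary 4.2.** Suppose that a network of the form in [1] satisfies (15) and (16), and let $0<2\lambda<-\max_j\mu_j$. Then Assumptions 1 and 2 hold for every sufficiently large quadratic template, with
$$
\gamma_i^{-2}=\pi_i\underline\alpha_i(\kappa_i-2\lambda),\qquad g_{ij}=\|D_i\|^2\ \ (j\ne i),\qquad g_{ii}=0.
$$
With these design constants, (12) holds for any data satisfying Assumption 3.

*Proof.* Put $v_i=\underline\alpha_i(\kappa_i-2\lambda)>0$ and $V_i=x_i^\top P_ix_i/\underline\alpha_i$. Every sufficiently large quadratic template contains $(V_i,k_i)$. If $\gamma_i^2\|d\|^2\le V_i$, then $\|d\|^2/(\pi_i\underline\alpha_i)\le(\kappa_i-2\lambda)V_i$. Thus (15) implies (4).

Moreover, $\Gamma_{ij}=\rho_i/v_i$ for $i\ne j$, so
$$
\sum_i v_i\Gamma_{ij}=\underline\alpha_j(\kappa_j+\mu_j)<v_j.
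$$
Hence $\Gamma$ has norm less than one in a weighted $1$-norm. ∎

The admissible decay rates are thus the same as in [1, Theorem 4.1].

## 5 Discussions

### 5.1 Computational Complexity Analysis

Once the weights and the common constants $\lambda,\chi,\vartheta,H$ are fixed, each controller works only with its own data, parameters and template. The number of local problems is therefore linear in $M$. Each round requires a finite interval search and finitely many first-order tests and selections. For semialgebraic dictionaries and templates, these can be carried out by quantifier elimination in exact real arithmetic.

We make no claim of efficiency. When the data are exact and the program of [1] is feasible, its static controller is much simpler.

### 5.2 Limitations

Assumption 1 is prior knowledge about the true subsystem. It follows whenever a common certificate for all consistent models is found in the template, but Proposition 6.1 shows that noisy data cannot verify it in general. The threshold $\varepsilon_i^*$ also depends on the true subsystem, although Algorithm 1 does not use its value.

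The offline data may contain any errors satisfying (6), and process disturbances may persist. During operation, however, local states are measured exactly, and no uniform dwell time is guaranteed. We treat finite networks only and obtain a trajectory estimate instead of a network Lyapunov function. We do not know the best dependence on $M$ in Theorem 4.1(a).

## 6 Case study

Consider a subsystem with state $x=[\xi;\zeta]$ and undisturbed dynamics
$$
\dot\xi=-\xi+(\zeta-\theta\xi)^2,\qquad \dot\zeta=u,\qquad |\theta|\le\tfrac12. \tag{17}
$$
Take $\mathcal G=1$, and let $\mathcal F$ contain all monomials of degrees one and two. Suppose that the data come from $\theta=0$, with $\|E\|<\varepsilon$. The consistent set then contains a neighborhood of the true parameter, however small $\varepsilon$ is. In particular, it contains (17) for all $|\theta|\le\theta_0$, for some $\theta_0\in(0,\frac12]$.

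**Proposition 6.1.**

(a) Every system (17) satisfies an inequality of the form (15). All have certificates in one quadratic template, with $\chi=3$, $\gamma=6$ and $\lambda=\frac12$. Each quadratic Lyapunov function serves at most one $\theta$.

(b) No continuous feedback $u=k(\xi,\zeta)$ renders (17) GAS for all $|\theta|\le\theta_0$.

(c) Some consistent model cannot be globally stabilized by any controller.

*Proof.* (a) Let $\sigma=\zeta-\theta\xi$ and take
$$
V=4(\xi^2+\sigma^2),\qquad u=\theta(-\xi+\sigma^2)-\sigma-\sigma\xi.
$$
Then $\dot\sigma=-\sigma-\sigma\xi$ and $\dot V=-2V$. The map $x\mapsto[\xi;\sigma]$ has singular values in $[\frac12,\frac32]$, so $\|x\|^2\le V\le9\|x\|^2$. With an additive input $d$,
$$
\dot V\le-2V+6\sqrt V\,\|d\|\le-V+9\|d\|^2.
$$
The first inequality gives (4), and the second gives (15).

For any certificate $x^\top Px$, consider the line $(Px)_2=0$. There $\dot V=2(Px)_1(-\xi+\sigma^2)$, and $(Px)_1\ne0$ for $x\ne0$. The cubic term must vanish, so this line is $\zeta=\theta\xi$. Thus $P$ determines $\theta$.

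(b) If $k(\xi,0)=0$ for some $\xi\ge\theta_0^{-2}$, then $[\xi;0]$ is an equilibrium for $\theta=\xi^{-1/2}$. Otherwise $k(\xi,0)$ has constant sign on that ray.

If the sign is positive, take $\theta=-\theta_0$. On the set $\{\xi\ge2\theta_0^{-2},\ \zeta\ge0\}$, we have $\dot\xi\ge\xi$, and $\dot\zeta>0$ where $\zeta=0$. Solutions starting in its interior cannot leave it. If the sign is negative, use $\theta=\theta_0$ and $\zeta\le0$.

(c) For small $c>0$, the model $\dot\xi=-\xi+\zeta^2+c\xi^2$, $\dot\zeta=u$ is consistent. If $\xi(0)>1/c$, then $\xi$ increases for every input. ∎

Now interconnect any number of subsystems (17), with different unknown $\theta_i$, in any topology satisfying $\sum_jg_{ij}\le1/144$. Condition (5) holds with $s_i=1$ and $\vartheta=\frac12$. Theorem 4.1 gives exponential ISS at every noise level. For sufficiently accurate full-rank data and $\delta=0$, it gives
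$$
\max_i\|x_i(t)\|\le46\,e^{-t/2}\max_i\|x_i(0)\|,
$$
whatever the number of subsystems.

## 7 Conclusion

If the true subsystems have certificates in known compact definable templates and their gains satisfy the small-gain condition, decentralized switching stabilizes the network from noisy data. Noise in the data requires neither a stronger small-gain condition nor a smaller decay rate. The proof combines a bounded-movement search among nonconvex sets of certificates with a schedule that coordinates subsystems through their state magnitudes. Efficient implementations, errors in online state measurements and sharp overshoot bounds at large noise remain open.
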